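# Minimaxity and Localizability in Gaussian Regression over Hölder Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Zakai and Ritov showed that consistent learning methods behave locally, at an unspecified radius that depends on the unknown distribution. We ask how local an *optimal* method is. Our setting is regression with Gaussian noise over a known Hölder ball of any smoothness $\beta$ on $[0,1]^d$, with squared error at the $n$ inputs. For every placement of the inputs, a method that reads only the data within distance $R$ of the query attains the minimax risk up to a factor $1+\varepsilon$ and an additive term $O_\varepsilon(\log n/(nR^d))$. When that term is negligible, every nearly minimax method nearly coincides with this local method, on average under any nearly least favorable prior. For evenly spread inputs we find the critical radius: with $h=n^{-1/(2\beta+d)}$, local methods attain the minimax risk up to a factor $1+o(1)$ if and only if $R/h\to\infty$. Unless $\beta$ is an integer greater than one, a method that is minimax for all placements can also be localized as a black box at such radii, at a cost of $o(h^{2\beta})$. The first two results extend to $L_p$ Sobolev balls of integer order $\beta>d/p$.

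**Keywords:** local learning, minimax risk, regression, least favorable prior

## 1. Introduction

Some learning methods, such as kernel smoothers, predict at $x$ from the observations near $x$. Others fit a single function to the whole sample. Zakai and Ritov (2009) showed that the difference is smaller than it looks. A universally consistent method gives asymptotically the same answers, after a slight smoothing, when the distant observations are removed.

Their theorem does not say what counts as distant. The radius must shrink slowly enough, at a pace set by the method and the unknown distribution. The change in the predictions tends to zero, but it may be much larger than the error of the method. Two questions therefore remain. Can distant observations make a method more accurate? And at what distance do they stop mattering?

Rates of convergence are too coarse to settle this. On a class of smoothness $\beta$ in dimension $d$, local polynomial fits with bandwidth

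$$h=n^{-1/(2\beta+d)}$$

attain the optimal squared error rate $h^{2\beta}$ (Stone, 1982). Yet a global method might still halve their error, and two methods with the optimal rate may disagree by as much as either one errs. We therefore compare with the minimax risk itself. The difficulty is that, for Hölder balls under squared error, we have no formula for that risk or for a method attaining it.

We show that no formula is needed. Consider Gaussian noise, a known Hölder ball, and squared error at the inputs. Let $V$ be the minimax risk, and $V_R$ the minimax risk of methods that read only the observations within distance $R$ of the query. For *every* set of inputs, every $R\le1$ and every $\varepsilon\in(0,1)$,

$$V\le V_R\le(1+\varepsilon)V+C\varepsilon^{-C}\,\frac{\log(2+R/h)}{nR^d}.$$

When the last term is small compared with $V$, it follows that all nearly minimax methods agree with one local method, up to a small fraction of their own error. This agreement holds on average under any nearly least favorable prior. For evenly spread inputs we also prove a converse, and obtain

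$$\textbf{Locality is asymptotically free}\quad\Longleftrightarrow\quad R/h\to\infty.$$

In particular, no method whose window is a fixed multiple of $h$ is asymptotically minimax, whatever it computes inside the window.

The closest work in its aims is that of Zakai and Ritov (2008), who argued that some locality is necessary but that too much is harmful. The equivalence above locates the boundary. Bottou and Vapnik (1992) proposed training on the neighbors of the query. Hable (2013), Meister and Steinwart (2016) and Basu et al. (2022) proved consistency, rates or risk bounds for particular localized algorithms. Our comparison is with all methods, and retains the leading constant.

Sharp minimax results under squared error are known for Sobolev ellipsoids, where linear methods suffice (Pinsker, 1980; Golubev and Nussbaum, 1990), and for Besov bodies, where one can treat wavelet coefficients separately (Donoho and Johnstone, 1998). These results are asymptotic and rest on coordinates in which the problem separates. Our upper bound needs no such coordinates and holds for arbitrary inputs at every sample size.

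Several ideas in the proofs are borrowed. Priors that are independent across blocks appear in Golubev and Nussbaum (1990), and averaging over shifted grids in Hochbaum and Maass (1985). Bounding the value of side information by integrating over a noise level is related to the perturbation argument of Montanari (2008). El Alaoui and Montanari (2021) use a small amount of side information to compare local and global Bayes estimators on amenable graphs. Finally, the principle that sharp optimality determines an estimator is familiar from parametric theory (Hájek, 1972).

Section 2 fixes the setting. Section 3 gives the upper bound for local methods, and Section 4 shows that minimax methods are localizable. Section 5 identifies the critical radius, Section 6 treats Sobolev classes, and Section 7 concludes. The longer proofs are in the appendices.

## 2. Preliminaries

A *design* is a set of $n$ distinct points $x_1,\dots,x_n\in[0,1]^d$. We observe $S=\{(x_i,y_i)\}$, where

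$$y_i=f(x_i)+\xi_i$$

and the $\xi_i$ are independent standard Gaussian variables. If the inputs are random, our statements apply conditionally on them. A method $A$ returns estimates $A(S,x_i)$, measurable in the labels. By Jensen's inequality, randomization cannot reduce its risk, so we consider deterministic methods. Put

$$L(A,f)=\frac1n\sum_iE_f\big(A(S,x_i)-f(x_i)\big)^2,\qquad V(G)=\inf_A\sup_{f\in G}L(A,f).$$

Write $\beta=q+\alpha$, with $q\ge0$ an integer and $0<\alpha\le1$. For $f$ with $q$ continuous derivatives on a box $W$, let

$$[f]_W=\max_{|\gamma|=q}\ \sup_{x\ne z\in W}\frac{|\partial^\gamma f(x)-\partial^\gamma f(z)|}{\|x-z\|^\alpha}.$$

We omit $W$ when it is $[0,1]^d$. For fixed $H,M>0$, the Hölder ball and its neighborhoods are

$$F=\{f:[f]\le H,\ \|f\|_\infty\le M\},\qquad F(f,\tau)=\{g\in F:\|g-f\|_\infty\le\tau\}.$$

We write $V=V(F)$. The letters $C,c$ denote positive constants that may change from line to line. They depend only on $\beta,d,H,M$, and on the parameters $\kappa,B,p$ where these occur. Note that $nh^{2\beta}=h^{-d}$.

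**Definition 1** *Let $S(x,R)=\{(x_i,y_i)\in S:\|x_i-x\|\le R\}$. A method is **$R$-local** if $A(S,x)$ is a function of $x$ and $S(x,R)$ alone. The minimax risk over $F$ of such methods is $V_R$.*

We use two standard facts. First, suppose that a set $E$ of inputs is divided among $m$ cubes of side at most $b$, on each of which $[f]\le H$. Fit a polynomial of degree at most $q$ by least squares in each cube. If the noise variance is at most 4, Taylor's theorem bounds the expected sum of squared errors over $E$ by

$$C\big(|E|b^{2\beta}+m\big).\tag{1}$$

Taking $b=h$ gives $V\le Ch^{2\beta}$ for every design.

Second, consider a Gaussian shift experiment whose means and targets range over bounded sets. Let $r(T,\omega)$ be the risk of an estimator $T$ under a coordinatewise weighted squared loss, and let $b(\omega)$ be a bounded function. Then

$$\min_T\sup_\omega\{r(T,\omega)-b(\omega)\}=\sup_\Pi\min_TE_{\omega\sim\Pi}\{r(T,\omega)-b(\omega)\},\tag{2}$$

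where $\Pi$ ranges over finitely supported priors. This follows from the minimax theorem of Fan (1953). Indeed, estimates may be clipped to a box containing the targets. Such estimators form a weak-star compact convex set, on which each risk is convex and lower semicontinuous.

**Definition 2** *Let $0\le\eta\le1$. A method is **$\eta$-minimax** if its risk is at most $(1+\eta)V$ throughout $F$. A prior on $F$ is **$\eta$-least favorable** if its Bayes risk is at least $(1-\eta)V$.*

By (2), both exist for every $\eta>0$.

## 3. Local Methods

Let $N(R)$ be the least number of balls of radius $R$ that cover the design, and set

$$\Delta(R)=\frac{N(R)}n\log\Big(2+\frac{nR^{2\beta}}{N(R)}\Big).$$

This expression increases with $N(R)$. Hence, for $R\le1$ and every design,

$$\Delta(R)\le C\,\frac{\log(2+R/h)}{nR^d}.\tag{3}$$

**Theorem 3** *For every $R\in(0,1]$ and $\varepsilon\in(0,1)$ there is an $R$-local method $A_{R,\varepsilon}$ such that, for every design and every $f\in F$,*

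$$L(A_{R,\varepsilon},f)\le(1+\varepsilon)\,V\big(F(f,\varepsilon)\big)+C\varepsilon^{-C}\Delta(R).$$

*In particular, $V_R\le(1+\varepsilon)V+C\varepsilon^{-C}\Delta(R)$.*

The competitor on the right sees the whole sample and is also told $f$ to within $\varepsilon$. The local method knows neither $n$ nor the distant inputs.

If the inputs lie on a compact smooth submanifold, the growth of $N(R)$ is governed by its dimension. Also, by (3), along any sequence of designs with $nV/\log n\to\infty$ there are radii $R_n\to0$ with $V_{R_n}/V\to1$.

We sketch the proof, which is given in Appendices A and B. Divide the domain into small cells. We would like to put an independent hard problem in each cell, since distant labels would then be useless. The obstacle is that functions chosen separately in different cells need not fit together into a member of $F$.

We therefore sort the functions on a cell into finitely many *pieces*, according to their coarse shape modulo polynomials. An information inequality shows that not knowing the piece costs little. Now replace $f$ in each cell by another function from the same piece. Each replacement is close to $f$, so they can all be joined to $f$ with almost no increase in the Hölder constant. This embeds all the cell problems in a single global one.

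## 4. Localizability of Minimax Methods

We measure the disagreement of two methods under a prior $\Pi$ by

$$D_\Pi(A,A')=E_{f\sim\Pi}\,\frac1n\sum_iE_f\big(A(S,x_i)-A'(S,x_i)\big)^2.$$

**Theorem 4** *For every design, every $\eta$-minimax method $A$ and every $\eta$-least favorable prior $\Pi$, and with $R,\varepsilon$ as in Theorem 3,*

$$D_\Pi(A,A_{R,\varepsilon})\le(6\eta+2\varepsilon)V+C\varepsilon^{-C}\Delta(R).$$

**Proof** Let $A_\Pi$ be the posterior mean. Its error is orthogonal to every square integrable function of the data. Thus any method $A'$ satisfies

$$D_\Pi(A',A_\Pi)=E_\Pi L(A',f)-E_\Pi L(A_\Pi,f)\le\sup_{f\in F}L(A',f)-(1-\eta)V.\tag{4}$$

Apply this to $A$ and to $A_{R,\varepsilon}$, and use $(a+b)^2\le2a^2+2b^2$. ∎

Theorem 4 compares $A$ with a separately constructed local method. Zakai and Ritov (2009) ask for more: that $A$ agree with *itself*, run on a nearby part of the sample. Their Proposition 1 shows that a method can misbehave at the center of its training set. We avoid that problem by using the cells of a grid as windows.

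Partition $[0,1]^d$ into cubes $W$ of side $\ell$, where $1/\ell$ is an integer. Let $n_W$ be the number of inputs in $W$, and $V^W$ the minimax risk over $F$ for the design consisting of those inputs alone. Empty cells are ignored. It turns out that minimax risk is almost additive.

**Theorem 5** *Suppose that $\beta\notin\{2,3,\dots\}$. For every $\varepsilon>0$ there is a $K$ such that, for every design and every such grid with $\ell\ge Kh$,*

$$V\le\sum_W\frac{n_W}nV^W\le V+\varepsilon h^{2\beta}.$$

The proof is in Appendix C. Let $A^\ell$ be the method that predicts at $x$ by running $A$ on the observations in the cell of $x$. It is $\sqrt d\,\ell$-local.

**Corollary 6** *Under the assumptions of Theorem 5, suppose that $A$ is $\eta$-minimax for every design. Then, for every $\eta$-least favorable prior $\Pi$,*

$$\sup_{f\in F}L(A^\ell,f)\le(1+\eta)(V+\varepsilon h^{2\beta}),\qquad D_\Pi(A,A^\ell)\le8\eta V+4\varepsilon h^{2\beta}.$$

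The first inequality follows by summing the guarantees of $A$ over the cells. The second then follows from (4). They are quantitative counterparts of local consistency and localizability in the sense of Zakai and Ritov (2009). Here the radius depends on neither the method, the design nor the regression function.

## 5. Main Result

To identify the critical radius we assume that the inputs are evenly spread at scale $h$.

**Definition 7** *A design is **$\kappa$-regular** if every closed ball of radius $h$ centered in $[0,1]^d$ contains between $\kappa^{-1}nh^d$ and $\kappa nh^d$ inputs.*

Regular grids have this property for large $n$. So do, with probability tending to one, independent inputs whose density is bounded above and away from zero.

For a $\kappa$-regular design,

$$ch^{2\beta}\le V\le Ch^{2\beta}.\tag{5}$$

For the lower bound, take $ch^{-d}$ disjoint smooth bumps of radius $2h$, each equal to $ch^\beta$ on the concentric ball of radius $h$, with independent random signs. Their sum lies in $F$. Each bump has squared Euclidean norm on the design between two positive constants, so each contributes at least a constant to the total Bayes risk. When $n$ is bounded, constant functions give the bound.

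For a method $A$, let $\bar A$ be the Euclidean projection of its vector of estimates onto the compact convex set $\{(f(x_i))_i:f\in F\}$.

**Proposition 8** *Let the design be $\kappa$-regular and let $1\le K\le c/h$. If $A$ is $Kh$-local and $\sup_FL(A,f)\le Bh^{2\beta}$, then for every $f\in F$,*

$$L(\bar A,f)\le L(A,f)-\exp(-CK^{2\beta+d})\,h^{2\beta}.$$

The reason is that estimates from disjoint windows are independent. With a probability that does not vanish as $n$ grows, they contradict the smoothness of $f$, and projection removes this error. Appendix D gives the details.

**Theorem 9** *There are constants $c,C,\zeta>0$ such that, for every $\kappa$-regular design and every $1\le K\le c/h$,*

$$1+\exp(-CK^{2\beta+d})\ \le\ \frac{V_{Kh}}V\ \le\ 1+CK^{-\zeta}.$$

*Consequently, along any sequence of $\kappa$-regular designs:*

1. *$V_{R_n}/V\to1$ if and only if $R_n/h\to\infty$.*
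2. *If $R_n/h\to\infty$, there are $R_n$-local methods $A_n^\circ$ with the following property. Whenever $\eta_n\to0$, $A_n$ is $\eta_n$-minimax and $\Pi_n$ is $\eta_n$-least favorable, we have $D_{\Pi_n}(A_n,A_n^\circ)=o(V)$.*

**Proof** Theorem 3, (3) and (5) give

$$V_{Kh}/V\le1+\varepsilon+C\varepsilon^{-C}K^{-d}\log(2+K).$$

Choose $\varepsilon=K^{-\zeta}/2$ with $\zeta$ small. For the lower bound it suffices to consider local methods with maximal risk at most $2V$. Apply Proposition 8 and use $\sup_FL(\bar A,f)\ge V$.

Part 1 follows because $V_R$ is nonincreasing in $R$. Part 2 follows from Theorem 4, with radius $\min(R_n,1)$ and the same choice of $\varepsilon$. ∎

## 6. Other Classes of Functions

Zakai and Ritov (2009) call a set of distributions localizable if it is closed under conditioning on balls. That property alone does not make locality free. The model of constant regression functions has it, and has minimax risk at most $1/n$. On a regular design, however, an $R$-local method with $R\ge h$ sees at most $CnR^d$ labels, and so has maximal risk at least $c/(nR^d)$.

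Our proof uses a different property: nearby members of the class can be patched together. This can hold even when the cells share a global budget. For an integer $\beta$ and $1\le p<\infty$, write $|D^\beta f|^p=\sum_{|\gamma|=\beta}|\partial^\gamma f|^p$, with weak derivatives. When $\beta p>d$, consider the class of continuous functions

$$F_p=\Big\{f:\int_{[0,1]^d}|D^\beta f|^p\le H^p,\ \|f\|_\infty\le M\Big\}.$$

**Theorem 10** *Let $\beta$ be an integer, $1\le p<\infty$ and $\beta p>d$. Theorems 3 and 4 hold for every design with $F_p$ in place of $F$, and with the additive term replaced by*

$$C_\varepsilon\,\frac{\log(2+R/h)}{nR^d},$$

*where $C_\varepsilon$ depends only on $\varepsilon,\beta,d,p,H,M$.*

The proof is in Appendix E. Since $F_p$ contains a Hölder ball of order $\beta$, the lower bound in (5) holds for it too. Thus, on regular designs, locality is again asymptotically free when $R/h\to\infty$.

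## 7. Concluding Remarks

Consistency forces locality at some unspecified scale. For Gaussian regression over Hölder balls on regular designs, minimaxity fixes the scale. Observations beyond a growing multiple of $h$ can be discarded at no asymptotic cost, while those beyond a fixed multiple cannot.

The results have limits. Theorem 3 bounds the risk at every regression function, but the agreement between methods in Section 4 is an average over hard functions. We do not claim agreement at easy functions, where a minimax method has risk to spare. Our local methods know the smoothness class and are obtained from a minimax theorem, so we make no claim about their running time.

Several questions remain. The bounds in Theorem 9 leave open whether the price of locality decays polynomially or exponentially in $K$. We do not know whether Theorem 5 holds for integer $\beta\ge2$. It would also be useful to treat classification, and to let the radius vary with the density of the inputs.

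## Appendix A. Two Lemmas on Gaussian Experiments

In the appendices, $0<\varepsilon\le1/2$ and $\lambda=1-\varepsilon$. The letters $\xi,\xi'$ denote independent standard Gaussian vectors. The first lemma bounds the cost of not knowing the piece or the polynomial.

**Lemma 11** *Let $\{\Theta_u\}$ be finitely many nonempty subsets of $\mathbb R^s$, with $\|\theta\|\le\rho_u$ on $\Theta_u$, and let $\sum_ue^{-c_u}\le1$. Let $P$ be an orthogonal projection of rank at most $r$, and $\Gamma$ a diagonal matrix with entries in $[0,1]$. Put*

$$v_u=\inf_T\sup_{\theta\in\Theta_u}E\|\Gamma(T(\theta+\xi/\lambda)-\theta)\|^2.$$

*There is one estimator $T$ such that, for all $u$, all $\theta\in\Theta_u$ and all $z$ in the range of $P$,*

$$E\|\Gamma(T(z+\theta+\xi)-z-\theta)\|^2\le(1+\varepsilon)v_u+\frac{2c_u+r\log(1+\rho_u^2)+7r}{\varepsilon}.$$

**Proof** Let $Q=I-P$. We take $T(y)=Py+T_0(Qy)$. Since $P\xi$ is centered and independent of $Q\xi$, its risk is at most

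$$r+E\|\Gamma(T_0(Q\theta+Q\xi)-Q\theta)\|^2.$$

By (2), it suffices to obtain the required bound on average under each finitely supported prior on the pairs $(u,\theta)$. Fix such a prior, and define

$$Z_t=Q\theta+Q\xi/\sqrt t,\qquad U=(u,\ P\theta+P\xi'/\lambda).$$

Let $m(t)$ be the Bayes risk for estimating $Q\theta$ from $Z_t$ under squared Euclidean loss. Let $m(t\mid U)$ be this risk when $U$ is also observed. Write $e(t)$ and $e(t\mid U)$ for the corresponding risks under the loss $\|\Gamma\,\cdot\|^2$. All four are nonincreasing in $t$. By orthogonality,

$$e(t)-e(t\mid U)=E\big\|\Gamma\big(E[Q\theta\mid Z_t,U]-E[Q\theta\mid Z_t]\big)\big\|^2\le m(t)-m(t\mid U).$$

The identity of Guo et al. (2005), valid for any input with finite second moment, states that $I(Q\theta;Z_1)=\frac12\int_0^1m(t)\,dt$. Apply it also conditionally on $U$. Since the noise in $Z_1$ is independent of $(U,\theta)$,

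$$\int_0^1\big(m(t)-m(t\mid U)\big)dt=2I(U;Z_1)\le2I(U;u,\theta)\le J,$$

where $J=E[2c_u+r\log(1+\rho_u^2)]$. In the last step, the entropy of $u$ is at most $Ec_u$, and the other term is the capacity bound for a Gaussian channel of dimension at most $r$.

The integrand is nonnegative, and $[\lambda^2,1]$ has length greater than $\varepsilon$. So it is at most $J/\varepsilon$ at some $t$ in that interval. At this $t$,

$$e(1)\le e(t)\le e(t\mid U)+J/\varepsilon\le e(\lambda^2\mid U)+J/\varepsilon.$$

Observing $(U,Z_{\lambda^2})$ is the same experiment as observing $(u,\theta+\xi/\lambda)$. Let $\hat\theta$ be the posterior mean in it. Then $E\|\Gamma(\hat\theta-\theta)\|^2\le Ev_u$. Comparison with the observation itself gives $E\|P(\hat\theta-\theta)\|^2\le r/\lambda^2\le4r$. Therefore

$$e(\lambda^2\mid U)=E\|\Gamma Q(\hat\theta-\theta)\|^2\le(1+\varepsilon)Ev_u+4r(1+1/\varepsilon).$$

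Finally, $r+4r(1+1/\varepsilon)\le7r/\varepsilon$. ∎

The second lemma adds up the difficulties of independent cells.

**Lemma 12** *Divide the inputs into disjoint groups $W$. For each group, let $\theta_W$ have a finitely supported prior and let $\Gamma_W$ be diagonal with entries in $[-1,1]$. Let $b$ be a fixed vector. Suppose that, for all choices of the $\theta_W$ in their supports, $\lambda(b+(\Gamma_W\theta_W)_W)$ is the vector of values of a function in $G$. Then*

$$nV(G)\ge\lambda^2\sum_WE\big\|\Gamma_W\big(\theta_W-E[\theta_W\mid\theta_W+\xi_W/\lambda]\big)\big\|^2.$$

**Proof** Draw the $\theta_W$ independently, and assemble them into $\theta$ and the $\Gamma_W$ into $\Gamma$. The labels can be generated from $\theta+\xi/\lambda$ as

$$\lambda b+\lambda\Gamma(\theta+\xi/\lambda)+(I-\Gamma^2)^{1/2}\xi'.$$

Hence the total Bayes risk is at least that of an observer of $\theta+\xi/\lambda$. By independence, the latter is the stated sum. ∎

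## Appendix B. Proof of Theorem 3

**Cells and cutoffs.** Let $\ell=1/\lceil\sqrt d/R\rceil$ and $k=\lceil d/\varepsilon\rceil$. Consider the $k$ grids of side $\ell$ shifted by $(j\ell/k)(1,\dots,1)$, for $0\le j<k$. A cell is an intersection of a grid cube with $[0,1]^d$ that has nonempty interior. It is a box of diameter at most $R$, with sides between $\ell/k$ and $\ell$. Inputs on common faces are assigned by a fixed rule.

For each cell $W$, choose a smooth $\chi_W:\mathbb R^d\to[0,1]$ supported in the interior of its grid cube. We require $\chi_W=1$ at points of that cube at distance at least $\ell/(2k)$ from its boundary, and

$$|\partial^\gamma\chi_W|\le C(k/\ell)^{|\gamma|}\qquad(|\gamma|\le q+1).$$

Each coordinate of a point is at distance less than $\ell/(2k)$ from the walls of at most one grid. Summing over the cells of all $k$ grids, we obtain

$$\sum_W\chi_W(x)^2\ge k-d\ge\lambda k\qquad(x\in[0,1]^d).\tag{6}$$

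Define $\|v\|_W=\max_{|\gamma|\le q}\ell^{|\gamma|-\beta}\sup_W|\partial^\gamma v|$.

**Lemma 13** *Suppose that $[f]\le H'$. For each cell $W$ of one grid, let $v_W$ satisfy $[f+v_W]_W\le H'$ and $\|v_W\|_W\le\delta$. Then $g=f+\sum_W\chi_Wv_W$ satisfies*

$$[g]\le H'+C\delta k^{q+1},\qquad\|g-f\|_\infty\le\delta.$$

**Proof** The second claim is immediate. For $|\gamma|=q$, Leibniz's rule gives

$$\partial^\gamma g=\partial^\gamma f+\sum_W\chi_W\partial^\gamma v_W+\mathcal E,$$

where each term of $\mathcal E$ has at least one derivative on a cutoff. We have $|\mathcal E|\le C\delta k^q\ell^\alpha$ and $\|\nabla\mathcal E\|\le C\delta k^{q+1}\ell^{\alpha-1}$. So $\mathcal E$ is $\alpha$-Hölder with constant $C\delta k^{q+1}$.

If $x,z$ lie in the same cell, the increment of the remaining terms is

$$\begin{aligned}&(1-\chi_W(x))\{\partial^\gamma f(x)-\partial^\gamma f(z)\}\\&\quad+\chi_W(x)\{\partial^\gamma(f+v_W)(x)-\partial^\gamma(f+v_W)(z)\}\\&\quad+\{\chi_W(x)-\chi_W(z)\}\,\partial^\gamma v_W(z).\end{aligned}$$

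In absolute value, the first two terms together are at most $H'\|x-z\|^\alpha$. The third is at most

$$\delta\ell^\alpha\min(1,Ck\|x-z\|/\ell)\le Ck\delta\|x-z\|^\alpha.$$

If $x\in W$ and $z$ lies in another cell, then $\chi_W(z)=0$. The last bound therefore applies to $|\chi_W(x)\partial^\gamma v_W(x)|$, and likewise to the term at $z$. Adding the increment of $\partial^\gamma f$ completes the proof. ∎

Fix $\delta=c\varepsilon^{q+2}\le1$ so that $C\delta k^{q+1}\le\varepsilon H/2$ and $\delta\le\varepsilon M$.

**Pieces.** Let $\mathcal G_W$ consist of the functions $g$ on $W$ with $[g]_W\le H$ whose derivatives of order at most $q$ vanish at a fixed corner. On $W$, every $f\in F$ is a polynomial of degree at most $q$ plus a remainder $g_W\in\mathcal G_W$.

After rescaling $g$ to $\ell^{-\beta}g(\ell\,\cdot)$, all its derivatives of order at most $q$ are bounded and $\alpha$-Hölder, with constant $C$. Record their values to precision $\delta/3$ on a net of mesh $c\delta^{1/\alpha}$. This partitions $\mathcal G_W$ into $m$ pieces of $\|\cdot\|_W$-diameter at most $\delta$, where

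$$\log m\le C\delta^{-d/\alpha}\log(2/\delta)\le C\varepsilon^{-C}.$$

**The method.** Apply Lemma 11 in each cell containing inputs. Let $\Theta_u$ be the vectors of values of piece $u$, and let $P$ project onto the vectors of values of polynomials of degree at most $q$. Take

$$\Gamma_W=\operatorname{diag}(\chi_W(x_i)),\qquad c_u=\log m,\qquad\rho_u^2=Cn_W\ell^{2\beta}.$$

We obtain an estimator $T_W$, constructed from and applied to the observations in $W$ alone. Define

$$A_{R,\varepsilon}(S,x)=\frac{\sum_W\chi_W(x)^2\,T_W(x)}{\sum_W\chi_W(x)^2},$$

summing over all grids. This method is $R$-local.

**Its risk.** Fix $f\in F$ and one grid. Let $v(W)$ be the value $v_u$ of Lemma 11 for the piece containing the remainder $g_W$ of $f$. At most $CN(R)$ cells contain inputs. By Lemma 11 and concavity of the logarithm,

$$\sum_WE_f\|\Gamma_W(T_W-f)\|^2\le(1+\varepsilon)\sum_Wv(W)+C\varepsilon^{-C}n\Delta(R).\tag{7}$$

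Choose any $g'_W$ in the same piece as $g_W$, separately in each cell. Since $f+g'_W-g_W$ differs from $g'_W$ by a polynomial of degree at most $q$, Lemma 13 applies with $H'=H$. As $\lambda(1+\varepsilon)\le1$, it gives

$$\lambda\Big(f+\sum_W\chi_W(g'_W-g_W)\Big)\in F(f,2M\varepsilon).\tag{8}$$

By (2), there are finitely supported priors on these pieces whose weighted Bayes risks are arbitrarily close to $v(W)$. Lemma 12 now yields

$$\sum_Wv(W)\le\lambda^{-2}\,nV\big(F(f,2M\varepsilon)\big).$$

Substitute this in (7) and sum over the grids. By Jensen's inequality and (6),

$$L(A_{R,\varepsilon},f)\le(1+\varepsilon)\lambda^{-3}V\big(F(f,2M\varepsilon)\big)+C\varepsilon^{-C}\Delta(R).$$

Running the construction with a sufficiently small constant multiple of $\varepsilon$ proves the theorem. ∎

## Appendix C. Proof of Theorem 5

The first inequality follows by using a minimax estimator in each cell. For the second, we must join the hardest pieces of all the cells, and these need not come from a common $f$. We first move each of them close to zero.

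**Lemma 14** *Let $\beta\notin\{2,3,\dots\}$ and $\varepsilon,\delta>0$. There is a $\delta_0>0$ with the following property. For any cube $W$ of side $\ell$, any finite set of inputs in $W$ and any $g_0\in\mathcal G_W$, there are functions $w,\psi$ on $W$ such that:*

1. *$|\psi|\le1$, with equality at all but a fraction $\varepsilon$ of the inputs.*
2. *Whenever $g\in\mathcal G_W$ and $\|g-g_0\|_W\le\delta_0$, the function $\tilde g=w+\psi(g-g_0)$ satisfies $[\tilde g]_W\le(1+\varepsilon/2)H$ and $\|\tilde g\|_W\le\delta$.*

**Proof** By rescaling, assume that $W=[0,1]^d$.

Suppose first that $\beta=1$. Take a smooth periodic function $\phi$ with $|\phi|\le\delta/2$ and $|\phi'|\le1$, such that $|\phi'|=1$ outside a fraction $\varepsilon$ of each period. A triangle wave with rounded corners will do. Averaging over its translates, we may assume that $|\phi'(g_0(x_i))|=1$ at all but a fraction $\varepsilon$ of the inputs. Set $w=\phi\circ g_0$ and $\psi=\phi'\circ g_0$. Almost everywhere,

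$$\nabla\tilde g=\phi'(g_0)\nabla g+\phi''(g_0)(g-g_0)\nabla g_0.$$

Thus $[\tilde g]_W\le H(1+\|\phi''\|_\infty\delta_0)$ and $|\tilde g|\le\delta/2+\delta_0$. A small $\delta_0$ suffices.

Now suppose that $\beta$ is not an integer, so that $\alpha<1$. Fix a smooth probability density $\nu$ supported inside $W$. For $0<t\le1/2$ put

$$g_t(x)=\int g_0((1-t)x+tz)\,\nu(z)\,dz.$$

Then $\|g_t-g_0\|_W\le Ct^\alpha$. Also $\|\nabla\partial^\gamma g_t\|_\infty\le Ct^{\alpha-1}$ for $|\gamma|=q$. To see this, put the last derivative on $\nu$ and use $\int\nabla\nu=0$ to subtract $\partial^\gamma g_0(x)$ inside the integral.

Let $\delta_0\le t^\alpha$. The increment of $\partial^\gamma(g-g_t)$ between two points at distance $s$ is at most $Hs^\alpha+Ct^{\alpha-1}s$. It is also at most $Ct^\alpha$. Hence it is at most

$$s^\alpha\Big(H+C\min\{(s/t)^{1-\alpha},(t/s)^\alpha\}\Big).$$

For $t_j=2^{-j}t_0$, the sum of these minima over $j$ is bounded uniformly in $s$ and $t_0$. Take

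$$\psi=1,\qquad w=g_0-\frac1J\sum_{j=1}^Jg_{t_j},\qquad\delta_0=t_J^\alpha.$$

Then $[\tilde g]_W\le H+C/J$ and $\|\tilde g\|_W\le Ct_0^\alpha$. Choose $J$ large and $t_0$ small. ∎

We now prove the theorem. On the given grid, take $k,\chi_W,\delta$ as in Appendix B, and $\delta_0$ from Lemma 14. Partition each $\mathcal G_W$ into pieces of diameter at most $\delta_0$, and apply Lemma 11 with $\Gamma=I$. If $v^*(W)$ is the largest of the values $v_u$ in cell $W$, then

$$\sum_Wn_WV^W\le(1+\varepsilon)\sum_Wv^*(W)+C_\varepsilon\ell^{-d}\log(2+\ell/h).\tag{9}$$

The last term is at most $\varepsilon h^{-d}$ when $\ell/h$ is large enough.

In each cell, put a finitely supported prior on a hardest piece, with Bayes risk at least $v^*(W)-\varepsilon$ at noise level $1/\lambda$. Apply Lemma 14 to a member $g_0$ of that piece, obtaining $\psi_W$ and the map $g\mapsto\tilde g$. Each Bayes risk is a sum over inputs. We divide the inputs into three sets.

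*Inputs with $\chi_W=|\psi_W|=1$.* Lemma 13, with $f=0$ and $H'=(1+\varepsilon/2)H$, shows that $\lambda\sum_W\chi_W\tilde g_W\in F$ for all choices of $g_W$ in these pieces. Apply Lemma 12 with diagonal entries $\chi_W(x_i)\psi_W(x_i)$. These inputs contribute at most $\lambda^{-2}nV$ in total.

*Inputs with $|\psi_W|<1$.* There are at most $\varepsilon n$ of them. The posterior mean is optimal in each coordinate, so we may bound their contribution by (1). Subdivide the cells into cubes of side comparable to $h\varepsilon^{-1/(2\beta+d)}$, which is possible when $\ell/h$ is large. The contribution is at most $C\varepsilon^{d/(2\beta+d)}h^{-d}$.

*The remaining inputs.* These lie within $\ell/(2k)$ of a cell wall. Subdivide the cells into cubes of side comparable to $b=h\varepsilon^{1/(2\beta+d)}$. When $\ell/h$ is large, at most $C\varepsilon b^{-d}$ of the cubes meet this region. By (1), the contribution is at most $C\varepsilon^{2\beta/(2\beta+d)}h^{-d}$.

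Insert the three bounds in (9), and use $nV\le Ch^{-d}$. We obtain

$$\sum_Wn_WV^W\le nV+C\big(\varepsilon^{d/(2\beta+d)}+\varepsilon^{2\beta/(2\beta+d)}\big)h^{-d}$$

whenever $\ell/h$ exceeds a constant depending on $\varepsilon$. Divide by $n$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

## Appendix D. Proof of Proposition 8

A local method remains local when the radius is increased. After adjusting the constants, we may therefore assume that $K$ exceeds a large constant. Put $R=Kh$ and fix $f\in F$. We abbreviate $A(S,x)$ to $A(x)$.

**A random configuration.** Choose an input $z_0$ uniformly. Choose signs $s_1,\dots,s_d$ pointing from $z_0$ toward the farther face of the unit cube in each coordinate. Since $R\le c$, the points

$$z_0+3R(s_1j_1,\dots,s_dj_d),\qquad j\in\{1,\dots,q+1\}^d,$$

lie in the cube. For each $j$, choose an input $z_j$ uniformly among those within $h$ of the corresponding point. The configuration has three properties.

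First, $\|z_j-z_0\|>2R$, so the window of $z_0$ is disjoint from those of the $z_j$.

Second, each $z_j$ equals any specified input with probability at most $2^d\kappa^2/n$. Indeed, this requires $z_0$ to lie in one of $2^d$ balls of radius $h$. Each contains at most $\kappa nh^d$ inputs, as one sees by projecting its center onto the cube. Given $z_0$, the probability is at most $\kappa/(nh^d)$.

Third, there are weights with $\sum_j|w_j|\le C$ such that

$$\Lambda g=g(z_0)-\sum_jw_jg(z_j)$$

vanishes on polynomials of degree at most $q$. For the unperturbed points this is tensor-product Lagrange interpolation. After rescaling by $3R$, the perturbations are at most $1/(3K)$, so the interpolation matrix retains a bounded inverse. Taylor's theorem now gives

$$|\Lambda g|\le C_0K^\beta h^\beta\qquad(g\in F).\tag{10}$$

**Two alternatives.** Let $a=C_1K^\beta$, with $C_1$ to be chosen, and put $t=ah^\beta/M$. We have $t\le1$ if $c$ is small enough. The functions

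$$f^\pm=(1-t)f\pm tM$$

belong to $F$, and $\|f^\pm-f\|_\infty\le2ah^\beta$. At least one of them differs from $f$ by at least $ah^\beta$ at $z_0$. Call it $f^\circ$.

Add the mean squared errors of $A(z_0)$ under $f^+$ and $f^-$ to those of all the $A(z_j)$ under $f$. By the risk assumption and the second property, the average of this sum over configurations is at most $Ch^{2\beta}$. Apply Markov's inequality twice. For a set of configurations of probability at least $1/2$, the events

$$E_0=\{|A(z_0)-f^\circ(z_0)|\le C_2h^\beta\},\qquad E_1=\{\max_j|A(z_j)-f(z_j)|\le C_2h^\beta\}$$

satisfy $P_{f^\circ}(E_0)\ge1/2$ and $P_f(E_1)\ge1/2$. The constant $C_2$ does not depend on $C_1$.

**A violation of smoothness.** Fix such a configuration. The event $E_0$ depends on at most $CK^dnh^d$ labels. The squared Euclidean distance between their means under $f^\circ$ and $f$ is therefore at most $CK^{2\beta+d}$. Cauchy–Schwarz, applied to the Gaussian likelihood ratio, gives

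$$P_f(E_0)\ge P_{f^\circ}(E_0)^2\exp(-CK^{2\beta+d}).$$

By the first property, $E_0$ and $E_1$ are independent. Thus

$$P_f(E_0\cap E_1)\ge\tfrac18\exp(-CK^{2\beta+d}).$$

On this intersection, $|\Lambda(A-f)|\ge(a-CC_2)h^\beta$. By (10), $|\Lambda(\bar A-f)|\le2C_0K^\beta h^\beta$. For large $C_1$ it follows that $|\Lambda(A-\bar A)|\ge h^\beta$. Hence the sum of $(A-\bar A)^2$ over the configuration is at least $ch^{2\beta}$.

Average over configurations and use the second property again:

$$\frac1nE_f\|A-\bar A\|^2\ge\exp(-CK^{2\beta+d})\,h^{2\beta}.$$

Projection onto a convex set containing $f$ gives $\|\bar A-f\|^2\le\|A-f\|^2-\|A-\bar A\|^2$, which completes the proof. ∎

## Appendix E. Proof of Theorem 10

We use the grids and cutoffs of Appendix B, with $q=\beta-1$, and change only the pieces. Each grid has at most $2^d\ell^{-d}$ cells. For $f\in F_p$, define

$$i_W=1+\Big\lfloor\ell^{-d}\int_W|D^\beta f|^p\Big\rfloor,$$

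so that $\sum_Wi_W\le C\ell^{-d}$ on each grid. Let $g_W$ be $f$ minus its $L_2(W)$ projection onto the polynomials of degree at most $q$.

For fixed $\varepsilon$, the rescaled cells have finitely many shapes. By the Poincaré inequality, the normalized remainders

$$\ell^{-\beta}i_W^{-1/p}g_W(\ell\,\cdot)$$

are bounded in the Sobolev space of order $\beta$ and exponent $p$. Since $\beta p>d$, the Rellich–Kondrachov theorem makes them totally bounded in the sum of the supremum norm and the Sobolev norm of order $\beta-1$. Partition them into finitely many sets of diameter at most $\delta$ in this norm, where $\delta=\delta(\varepsilon)$ is chosen below.

The piece of $g_W$ records three things: the integer $i_W$, the set containing its normalized version, and

$$\Big\lfloor\delta^{-1}\ell^{-d}\int_W\chi_W|D^\beta g_W|^p\Big\rfloor.$$

There are at most $C_\varepsilon i$ pieces with $i_W=i$. In Lemma 11 we can therefore take

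$$c_u=C_\varepsilon+3\log i_W,\qquad\rho_u^2=C_\varepsilon n_W\ell^{2\beta}i_W^{2/p}.$$

By concavity, (7) holds with additive term $C_\varepsilon R^{-d}\log(2+R/h)$.

It remains to check (8). Let $g'_W$ lie in the same piece as $g_W$, and put $g=f+\sum_W\chi_W(g'_W-g_W)$. On $W$,

$$D^\beta g=(1-\chi_W)D^\beta g_W+\chi_WD^\beta g'_W+\mathcal E,\qquad\int_W|\mathcal E|^p\le(C\delta k^\beta)^p\,i_W\ell^d.$$

By convexity and the third recorded quantity, the $p$-th power of the $L_p$ norm of $D^\beta g-\mathcal E$ is at most

$$\sum_W\int_W\Big((1-\chi_W)|D^\beta g_W|^p+\chi_W|D^\beta g'_W|^p\Big)\le H^p+2^d\delta.$$

Hence $\|D^\beta g\|_p\le(H^p+2^d\delta)^{1/p}+C\delta k^\beta$. Also

$$\|g-f\|_\infty\le\delta\ell^\beta\max_Wi_W^{1/p}\le C\delta\ell^{\beta-d/p}\le C\delta.$$

For small enough $\delta$, this proves (8) with $F_p$ in place of $F$. The rest of Appendix B and the proof of Theorem 4 apply unchanged. ∎
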